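# The Candy Model from the Empty State: Optimal Burn-in for Tailor-Made Updates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Van Lieshout and Stoica proved geometric ergodicity for a class of Metropolis–Hastings samplers of the Candy model whose proposals may depend on the current configuration. We determine how fast the best sampler in this class converges from the empty configuration in a large square window. Suppose the pressure $\psi$ is differentiable in the activity, which fails for at most countably many activities, and let $\varrho$ be the intensity. Then the optimal number of transitions per unit area tends to $\varrho\coth(\psi/(2\varrho))$. The lower bound holds for every reversible chain that changes the number of segments by at most one per step. The matching upper bound is an existence result and ignores the cost of computing proposals. From a typical initial state, every sampler in the class needs an extra logarithmic factor.

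*Mathematics Subject Classification:* 60G55, 60J22, 65C05.

*Keywords and Phrases:* burn-in, Candy model, local stability, Metropolis–Hastings algorithm, pressure, reversibility.

## 1. SET-UP AND NOTATION

In [12], Van Lieshout and Stoica analyzed the Candy model, a line segment process proposed in [19] for road extraction. They designed updates that favor connected networks, proved geometric ergodicity, and found by simulation that such updates outperform uniform ones. This paper asks how much the design of proposals can achieve.

Let $K=[0,L]^2$ and $V=L^2$. A segment $\eta=(k,l,\theta)$ has a midpoint, a length and an orientation, and belongs to $S=K\times[l_{\min},l_{\max}]\times[0,\pi)$, where $0<l_{\min}<l_{\max}$. A segment lies in a planar set if its midpoint does, and distances between segments refer to midpoints. For an activity $\beta>0$, put
$$\sigma(d\eta)=\beta e^{(l-l_{\max})/l_{\max}}\frac{dk\,dl\,d\theta}{\pi(l_{\max}-l_{\min})}.$$
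Let $\Lambda=\sum_n\sigma^{\otimes n}/n!$ be the associated measure on finite configurations $\mathbf s$, and let $n(\mathbf s)$ count their segments. The Candy model is the law
$$\pi(d\mathbf s)=\frac{w(\mathbf s)\Lambda(d\mathbf s)}{Z(K)},\qquad w=\gamma_1^{n_f}\gamma_2^{n_s}\gamma_3^{n_r}\gamma_4^{n_o},\qquad Z(A)=\int_{\mathbf s\subset A}w\,d\Lambda. \tag{1.1}$$
Here $\gamma_1,\dots,\gamma_4\in(0,1]$, and the four statistics are recalled in section 2. The parameters stay fixed as $L\to\infty$, and "with high probability" refers to this limit. Constants do not depend on $L$ unless we say so.

The *pressure* is $\psi=\lim V^{-1}\log Z(K)$. It is convex in $\log\beta$, with left and right derivatives $\varrho_-\le\varrho_+$. These agree for all but countably many $\beta$, and their common value $\varrho$ is then the limiting number of segments per unit area.

Write $\|\cdot\|$ for total variation distance, with values in $[0,1]$. For $\varepsilon\in(0,1)$, let $T_L(\varepsilon)$ be the least $t$ such that $\|P^t(\emptyset,\cdot)-\pi\|\le\varepsilon$ for some sampler $P$ covered by [12, Theorem 3]. Our main result is that, for all parameter values,
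$$\varrho_-\coth\frac{\psi}{2\varrho_-}\le\liminf_{L\to\infty}\frac{T_L(\varepsilon)}V\le\limsup_{L\to\infty}\frac{T_L(\varepsilon)}V\le\varrho_+\coth\frac{\psi}{2\varrho_+}. \tag{1.2}$$
No assumption of weak interaction is made. Note that $T_L$ counts transitions, not computing time.

The paper is organized as follows. Section 2 collects the properties of the model that we need. Section 3 reviews earlier work, proves the lower bound in (1.2), and treats typical initial states. In section 4 we construct samplers that give the upper bound. Section 5 shows that connectivity can make the optimal number of steps per segment arbitrarily large.

## 2. THE CANDY MODEL: STABILITY AND PRESSURE

### 2.1 Model specification

Fix $0<r_c<l_{\min}$. An endpoint is *connected* if an endpoint of another segment lies within distance $r_c$ of it, and *loose* otherwise. The statistics $n_f$ and $n_s$ count the segments with two loose endpoints and with one, respectively.

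The other two statistics count pairs. A pair contributes to $n_r$ if $\|k-k'\|\le\max(l,l')/2$ and $||\theta-\theta'|-\pi/2|>\delta_{\min}$. It contributes to $n_o$ if $\|k-k'\|>\max(l,l')/2$, the angle between the segments exceeds $\tau_{\max}$, and one of them has exactly one endpoint in the influence zone of the other. The influence zone of a segment is the union of the discs of radius $l/4$ around its endpoints. The thresholds $\delta_{\min}$ and $\tau_{\max}$ are fixed.

### 2.2 Stability

Write $\lambda(\eta\mid\mathbf s)=w(\mathbf s\cup\eta)/w(\mathbf s)$, omitting braces around single segments. This ratio depends only on the segments within distance $r=2(l_{\max}+r_c)$ of $\eta$ [12, section 2.3]. Let $n_\eta(\mathbf s)$ be their number. We need a two-sided form of [12, Lemma 3].

**Lemma 1.** *There is a constant $C_0\ge1$ such that, for all configurations $\mathbf s,\mathbf u$ and segments $\eta,\xi$,*
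$$C_0^{-1-n_\eta(\mathbf s)}\le\lambda(\eta\mid\mathbf s)\le C_0,$$
$$\lambda(\eta\mid\mathbf s\cup\mathbf u)\le C_0\lambda(\eta\mid\mathbf s),\qquad \lambda(\eta\mid\mathbf s\cup\xi)\ge C_0^{-1}\lambda(\eta\mid\mathbf s).$$

**Proof:** Loose endpoints are more than $r_c$ apart, so adding $\eta$ connects at most 12 of them. Hence $n_f$ and $n_s$ change by at most 13. It follows that $\lambda(\eta\mid\mathbf s)$ is a number between $(\gamma_1\gamma_2)^{13}$ and its inverse, multiplied by one pair factor for each segment of $\mathbf s$. The pair factors lie in $[\gamma_3\gamma_4,1]$ and equal 1 beyond distance $r$. Take $C_0=(\gamma_1\gamma_2)^{-26}(\gamma_3\gamma_4)^{-1}$. $\square$

In particular, for Borel sets $A\subseteq S$,
$$\mathbb E_\pi\, n(\mathbf s\cap A)=\int_A\mathbb E_\pi\lambda(\eta\mid\mathbf s)\,\sigma(d\eta)\le C_0\sigma(A). \tag{2.1}$$

### 2.3 Pressure and intensity

The next lemma is standard for finite range interactions.

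**Lemma 2.** *The pressure exists, is convex in $\log\beta$, and $\psi,\varrho_\pm\in(0,\infty)$. Divide $K$ into a fixed number $R$ of congruent squares. Then:*

*(i) a union $U$ of $i$ squares satisfies $\log Z(U)=i\psi V/R+o(V)$;*

*(ii) for every $\varepsilon>0$, with high probability each square contains between $(\varrho_--\varepsilon)V/R$ and $(\varrho_++\varepsilon)V/R$ segments.*

**Proof:** For $A\subseteq A'$, lemma 1 gives $Z(A)\le Z(A')\le Z(A)e^{C_0\sigma(A'\setminus A)}$. Moreover, $Z$ factorizes over sets more than $r$ apart. Removing frames of width $r$ shows that $\log Z$ is additive over disjoint squares of side $L'$, up to an error $O(L')$ per square. Packing $K$ with such squares, and letting first $L$ and then $L'$ tend to infinity, proves that $\psi$ exists. The same estimate gives (i). Convexity passes to the limit.

The window contains order $V$ well separated unit squares, each with $Z>1$, so $\psi>0$. Since also $\psi\le C_0\beta$, convexity forces $\varrho_->0$.

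Approximate additivity persists if $\beta$ is replaced by $\beta e^x$ in one square. Thus the number of segments in that square has moment generating function
$$\exp\{(\psi(\beta e^x)-\psi(\beta))V/R+o(V)\}.$$
Markov's inequality, with small $x$ of either sign, gives (ii). $\square$

## 3. METROPOLIS–HASTINGS ALGORITHMS: LOWER BOUNDS

### 3.1 Review

The samplers of [12], which build on [7], propose a birth, a death or a change of one segment, with fixed probabilities. A change may replace the whole segment, or only its position or orientation. Proposal distributions may depend on the entire configuration, and proposals are accepted by the Hastings rule.

We call such a sampler *admissible* if it meets the hypotheses of [12, Theorem 3]. These require that births and deaths are both proposed, that changes can be reversed, and that the birth density $b$ and death probabilities $d$ are strictly positive with
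$$\sup_{n(\mathbf s)=n,\ \eta\in S}\ \frac{d(\mathbf s\cup\eta,\eta)}{b(\mathbf s,\eta)}\longrightarrow0\qquad(n\to\infty). \tag{3.1}$$
That theorem states that admissible samplers are geometrically ergodic. It does not determine how the running time depends on the window.

Quantitative results have since been obtained for particular dynamics, under low activity or spatial mixing assumptions [2, 8, 15]. A typical bound is the $O(V\log V)$ mixing time of block dynamics for repulsive potentials in [15]. On discrete spaces, the choice of transitions has been optimized for the spectral gap [4] and for Peskun's ordering [20]. Hayes and Sinclair [10] proved a lower bound of order $n\log n$ for local updates at randomly chosen sites of a bounded degree graph. Their initial state is a worst case one, and the choice of site does not depend on the state.

Bounds on the speed of reversible chains go back to Varopoulos and Carne [5]. The closest precursors of our lower bound are the sharp inequality between entropy and drift for random walks on groups [9] and the speed limits of stochastic thermodynamics [11, 18]. The hyperbolic function in (1.2) already occurs in [9, 11]. Theorem 1 is a high probability version of this principle, proved with forward and backward martingales in the spirit of [14]. The main contribution of this paper is theorem 2, which attains the bound with a time-homogeneous sampler for a prescribed interacting target. We know of no earlier result of that kind.

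### 3.2 The empty initial state

**Theorem 1.** *Let $0<\alpha<\varrho_-\coth(\psi/(2\varrho_-))$ and $t=\lfloor\alpha V\rfloor$. Then $\|P^t(\emptyset,\cdot)-\pi\|\to1$, uniformly over all $\pi$-reversible kernels $P$ that change the number of segments by at most one.*

**Proof:** Put $a=\psi/\varrho_-$ and $\zeta=1-t^{-3/2}$. Let $(X_u)$ be the chain started at $\emptyset$, and write $\Delta_u=n(X_u)-n(X_{u-1})$. All estimates below are uniform in $P$.

By reversibility, $X_u$ has $\pi$-density $f_u=P^uf_0$, where $f_0=Z(K)1_{\{\emptyset\}}$. The function $g=\sum_u\zeta^uf_u$ satisfies
$$g=f_0+\zeta Pg,\qquad g\le t^{3/2}Z(K),$$
and $g(X_u)>0$ almost surely. On $\{g>0\}$ define
$$\hat P(y,dx)=\zeta P(y,dx)\frac{g(x)}{g(y)},\qquad B(y)=\int e^{a(n(x)-n(y))}\hat P(y,dx).$$

First we go forward in time. Since $B\le e^{B-1}$, the process
$$\zeta^kg(X_k)\exp\Big\{an(X_k)-\sum_{u<k}(B(X_u)-1)\Big\}$$
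is a non-negative supermartingale. With probability at least $1-1/t$, its value at time $t$ is at most $t^{5/2}Z(K)$. Furthermore, $g\ge\zeta^tf_t$, and $f_t(X_t)\ge1/t$ with probability at least $1-1/t$. Hence, with high probability,
$$an(X_t)\le\log Z(K)+\sum_{u<t}(B(X_u)-1)+O(\log t). \tag{3.2}$$

Next we go backward. Let $\tau$ be independent of the chain, with $\mathbb P(\tau=k)=(1-\zeta)\zeta^k$ for $k\ge0$. By reversibility, the law of $(X_\tau,\dots,X_0)$ on $\{\tau=k\}$ is
$$(1-\zeta)g(x_k)\pi(dx_k)\,\hat P(x_k,dx_{k-1})\cdots\hat P(x_1,dx_0)\,\frac{f_0(x_0)}{g(x_0)}.$$
As $\hat P$ has total mass $1-f_0/g$, this is a killed Markov chain with kernel $\hat P$.

Put $E_u=e^{-a\Delta_u}$ for $u\ge1$, and $E_0=0$. As $v$ runs from $\tau$ down to 0, the sums $\sum_{u=v}^\tau(E_u-B(X_u))$ form a martingale for the reversed chain. Its increments are bounded by $e^a$, and their expected number is $t^{3/2}$. By Doob's inequality, its maximal modulus has $L^2$ norm $O(t^{3/4})$.

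With high probability $\tau\ge t$, and then $\sum_{u<t}(E_u-B(X_u))$ is a difference of two values of this martingale. Also, $E_u\le\cosh a-\Delta_u\sinh a$ for $u\ge1$. Therefore, with high probability,
$$\sum_{u<t}B(X_u)\le\sum_{u=1}^tE_u+o(t)\le t\cosh a-n(X_t)\sinh a+o(t).$$
Substitution in (3.2) yields
$$(a+\sinh a)\frac{n(X_t)}V\le a\varrho_-+\alpha(\cosh a-1)+o(1).$$
The assumption on $\alpha$ says that $\alpha(\cosh a-1)<\varrho_-\sinh a$. So $n(X_t)/V$ stays below $\varrho_-$ by a fixed amount. By lemma 2, this event has vanishing probability under $\pi$. $\square$

### 3.3 Typical initial states

From a typical state, the sampler must first remove the segments it started with. The next result shows that it cannot single them out efficiently. It is akin to the lower bounds on cover times in [1, 6]; martingales built from accumulated hazards are used in [6].

**Proposition 1.** *Let $P$ be $\pi$-reversible and remove or replace at most one segment per step. For all positive integers $m,t$,*
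$$\int\|P^t(\mathbf s,\cdot)-\pi\|\,\pi(d\mathbf s)\ge\pi\{n\ge m\}-2\exp\big(-\tfrac12me^{-2-t/m}\big).$$
*In particular, the left side tends to 1 if $t\le(1-\varepsilon)\varrho_-V\log V$ for a fixed $\varepsilon>0$.*

**Proof:** Run the stationary chain on $[0,t]$ in continuous time, with steps at rate one. The removal rates of the segments present add up to at most one. Define the *age* of a segment as the integral of its removal rate since its latest insertion, or since time 0.

For $\vartheta>0$, let
$$\phi(x)=\frac{1+\vartheta e^{(1+\vartheta)x}}{1+\vartheta},\qquad\text{so that}\qquad\phi(0)=1,\quad\phi'+1-\phi=\vartheta\phi.$$
The product $\Phi_u$ of $\phi(\text{age})$ over the segments present at time $u$ is bounded on $[0,t]$ and has drift at most $\vartheta\Phi_u$. Thus $\mathbb E\Phi_t\le e^{\vartheta t}$. By time reversal, $\Phi_t$ has the law of $\Psi=\prod_{\eta\in X_0}\phi(H_\eta)$, where $H_\eta$ is the age of $\eta$ at its first removal, or at time $t$ if it survives.

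The function $\bar\phi(x)=\int_0^\infty e^{-y}\phi(x+y)^{-1}dy$ solves $\bar\phi'=\bar\phi-1/\phi$. Give each initial segment the factor $\bar\phi(\text{age})$ until its first removal, and $1/\phi(H_\eta)$ afterwards. Removals are never simultaneous, so the product of these factors is a bounded martingale.

Let $A$ be the event that $n(X_0)\ge m$ and all initial segments are removed by time $t$. Then $\mathbb E[1_A/\Psi]\le\bar\phi(0)^m$, and
$$\bar\phi(0)\le\int_1^\infty\frac{(1+\vartheta)\,dy}{y^2(1+\vartheta y)}=(1+\vartheta)\big(1-\vartheta\log(1+1/\vartheta)\big)\le e^{\vartheta+\vartheta\log\vartheta}.$$
With $\vartheta=e^{-2-t/m}$, the Cauchy–Schwarz inequality gives
$$\mathbb P(A)^2\le\mathbb E\Psi\;\mathbb E[1_A/\Psi]\le e^{-m\vartheta}.$$

The clock makes at least $t$ steps with probability at least $1/2$, independently of the discrete chain. So the discrete time version of $A$ has probability at most $2e^{-m\vartheta/2}$. Finally, the configurations that share a segment with a given $\mathbf s$ form a $\pi$-null set. This proves the inequality. For the last assertion take $m=\lfloor(1-\varepsilon/2)\varrho_-V\rfloor$ and use lemma 2. $\square$

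## 4. TAILOR-MADE UPDATES

Throughout this section, fix $\bar\varrho>\varrho_+$ and $0<a<\psi/\bar\varrho$, and write $W=w\Lambda$.

We want the number of segments to perform a random walk with odds $e^a:1$ in favor of a birth. Such a walk has speed $\tanh(a/2)$. Detailed balance then suggests that the configurations visited at size $j$ should fill a set of $W$-measure proportional to $e^{aj}$ evenly. We arrange this by allowing only a thin random set of births, as in Shannon's random coding argument. The set is recorded in one extra segment, the *key*, which is deleted at the end.

The key plays a role like that of the auxiliary variable in slice sampling [16]. The use of a reversible walk to carry out a long procedure is familiar from Brownian computers [3].

### 4.1 The order of the births

**Lemma 3.** *For large $L$ there are a random type $z$, taking finitely many values, and a random sequence*
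$$\emptyset=\mathbf s_0\subset\mathbf s_1\subset\dots\subset\mathbf s_{n_z}=Y,\qquad n(\mathbf s_j)=j,\qquad L\le n_z\le\bar\varrho V,$$
*which is Markov given $z$ and has the following properties. Given $z$, let $q_z(\eta\mid\mathbf s)$ be the $\sigma$-density of the next segment, and $Q_z$ the $\Lambda$-density of $\mathbf s_j$ on configurations of size $j$.*

*(i) The law of $Y$ is at most $2\pi$, and its distance to $\pi$ tends to 0.*

*(ii) For a constant $C$, $q_z(\eta\mid\mathbf s)\le C\lambda(\eta\mid\mathbf s)/V$. For fixed $L$, the positive values of $q_z$ are bounded away from 0.*

*(iii) $\sum_{j=1}^{n_z}e^{aj}Q_z(\mathbf s_j)/w(\mathbf s_j)\to0$ in probability.*

**Proof:** Let $R>4/\varrho_-$ be the square of a large even integer. Divide $K$ into congruent squares $K_1,\dots,K_R$, of which the first $R/2$ form the left half. Put $k_0=\lfloor V/R\rfloor$.

Draw $Y$ from $\pi$. First list $k_0$ segments sampled without replacement from the right half; with high probability there are enough. Then list the others square by square, in uniformly random order within each square. Let $z_i$ be the number listed from $K_i$ in this second pass, and let $\mathbf s_j$ consist of the first $j$ segments.

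The type $z=(z_1,\dots,z_R)$ determines the total $n_z$ and the number $n'$ of segments in the right half. Keep only the types with
$$z_i\le\bar\varrho V/R\ \text{ for all }i,\qquad n_z\le\bar\varrho V,\qquad n'\ge\varrho_-V/4,\qquad\mathbb P(z)\ge e^{-L}.$$
The first three conditions hold with high probability by lemma 2. They leave only polynomially many types, so the fourth holds with high probability too. Conditioning on these types gives (i).

Given $Y$, all listings of type $z$ have the same probability, and this probability depends only on $z$. Hence, given $z$, the list has density proportional to $w$ on a product $A_1\times\dots\times A_{n_z}$, where each $A_j$ is the right half or one of the squares. The sequence is therefore Markov. For $n(\mathbf s)=j$ and $\eta\in A_{j+1}$,
$$q_z(\eta\mid\mathbf s)=\frac{\int\lambda(\eta\mid\mathbf s\cup\mathbf u)\,w(\mathbf s\cup\mathbf u)\,d\mathbf u}{\int\big[\int_{A_{j+1}}\lambda(\xi\mid\mathbf s\cup\mathbf u)\sigma(d\xi)\big]w(\mathbf s\cup\mathbf u)\,d\mathbf u},$$
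where $d\mathbf u$ is the product of copies of $\sigma$ on $A_{j+2}\times\dots\times A_{n_z}$.

In the numerator, $\lambda(\eta\mid\mathbf s\cup\mathbf u)\le C_0\lambda(\eta\mid\mathbf s)$. By lemma 1 and Jensen's inequality, the bracket is at least
$$\sigma(A_{j+1})\,C_0^{-1-4r^2\bar\varrho V/\operatorname{area}(A_{j+1})}.$$
This proves the upper bound in (ii). For the first $k_0$ steps, its constant $C_1$ does not depend on $R$. The lower bound holds because $w$ is bounded above and away from 0 on configurations of bounded size.

We turn to (iii). For $j\le k_0$, summing over orderings gives $Q_z(\mathbf s_j)\le j!(C_1/V)^jw(\mathbf s_j)$. If $R\ge2e^aC_1$, these terms contribute $O(1/V)$.

Now let $j>k_0$, and suppose the $j$-th segment lies in $K_i$. All later ones lie in $U=K_i\cup\dots\cup K_R$. In terms of probabilities before the conditioning,
$$\mathbb P(z)Q_z(\mathbf s)=\frac1{Z(K)}\int_{\mathbf u\subset U}w(\mathbf s\cup\mathbf u)\,\mathbb P(z,\mathbf s_j=\mathbf s\mid Y=\mathbf s\cup\mathbf u)\,\Lambda(d\mathbf u).$$
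If $i\le R/2$, then $\mathbf s$ determines the set of the first $k_0$ segments. In that case the conditional probability is at most $\binom{n'}{k_0}^{-1}\le(\varrho_-R/4)^{-k_0}$.

Adding the segments of $\mathbf s$ to $\mathbf u$ one by one gives $w(\mathbf s\cup\mathbf u)\le C_0^kw(\mathbf s)w(\mathbf u)$, where $k$ counts the segments of $\mathbf s$ within distance $r$ of $U$. By (2.1), with high probability only $o(V)$ segments of $Y$ are within distance $r$ of the boundary of a square. Then $k\le k_0+z_i+o(V)$ for $\mathbf s=\mathbf s_j$, simultaneously for all $j$.

Since $j\le(1+i\bar\varrho)V/R$, lemma 2(i) now gives
$$\frac RV\log\frac{e^{aj}Q_z(\mathbf s_j)}{w(\mathbf s_j)}\le C_2-i(\psi-a\bar\varrho)-1\{i\le R/2\}\log\frac{\varrho_-R}4+o(1),$$
with $C_2=a+\psi+(1+\bar\varrho)\log C_0$. As $\psi>a\bar\varrho$, we can fix $R$ so large that the right side is eventually below $-1$ for every $i$. This proves (iii). $\square$

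### 4.2 Keys

Fix a segment $\xi_0$ in the interior of $S$, independently of $L$. Let $D$ be the closed ball around $\xi_0$ with $\sigma(D)=2/L$, and split it into two sets $D_0,D_1$ of measure $1/L$.

The relations between two segments $\xi,\eta$ are determined by the signs of finitely many continuous functions of $(\xi,\eta)$. At $\xi=\xi_0$, each vanishes only for a null set of $\eta$. Let $S_0$ consist of the segments $\eta\notin D$ that are farther than $r$ from $D$, or for which none of these functions vanishes on $D\times\{\eta\}$. Then $\sigma(S\setminus S_0)\to0$, so $Y\subset S_0$ with high probability by (2.1). Moreover,
$$w(\mathbf s\cup\xi)=w^*(\mathbf s):=w(\mathbf s\cup\xi_0)\qquad(\mathbf s\subset S_0,\ \xi\in D). \tag{4.1}$$

Suppressing the dependence on $z$, define
$$h(\mathbf s)=e^{an(\mathbf s)}Q_z(\mathbf s)\frac{w^*(\emptyset)}{w^*(\mathbf s)},\qquad h(\mathbf s,\eta)=\frac{e^aq_z(\eta\mid\mathbf s)}{\lambda(\eta\mid\mathbf s\cup\xi_0)}.$$
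Then $h(\emptyset)=1$, and the Markov property gives
$$h(\mathbf s)=\sum_{\eta\in\mathbf s}h(\mathbf s\setminus\eta)\,h(\mathbf s\setminus\eta,\eta). \tag{4.2}$$
By lemma 1, $w(\mathbf s_j)/w^*(\mathbf s_j)\le C_0^{1+n_{\xi_0}(Y)}$, which is bounded in probability by (2.1). Lemmas 1 and 3 therefore imply
$$h(\mathbf s,\eta)\le C_3/V,\qquad\sum_{j\ge1}h(\mathbf s_j)\to0\quad\text{in probability}. \tag{4.3}$$

Partition $S$ into finitely many small cells. Write $[\eta]$ for the cell of $\eta$ and $[\mathbf s]$ for the vector of cell counts of $\mathbf s$.

**Definition 1.** A *key* $\omega$ consists of a type $z$ and numbers $\omega_{[\mathbf s]},\omega_{[\mathbf s],[\eta]}\in[0,1]$, one for each index with $n(\mathbf s)\le\bar\varrho V$. A configuration $\mathbf s$ is *open* for $\omega$ if $\omega_{[\mathbf s]}<h(\mathbf s)$. The birth of $\eta$ in $\mathbf s$ is *open* if $\omega_{[\mathbf s],[\eta]}<h(\mathbf s,\eta)$.

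Let $\nu$ be the law under which the type has the probabilities $\nu_z$ of lemma 3 and the numbers are independent and uniform. Any two atomless standard probability spaces are isomorphic modulo null sets. We may therefore identify each of $(D_0,L\sigma)$ and $(D_1,L\sigma)$ with the space of keys under $\nu$. From now on, a key is a segment.

**Definition 2.** Let $\ell=\lfloor L\rfloor$. A *route* of type $z$ is a sequence of configurations $x_0=\emptyset,x_1,\dots$ obtained as follows, using keys of type $z$.

1. Insert a key in $D_0$.
2. Insert $n_z$ segments of $S_0$ one at a time. After every $\ell$-th insertion, unless it is the last, replace the key by one in the other half of $D$.
3. Delete the key.

The *level* of a state with a key is its number of other segments. The states between the insertion of a key and its removal form a *stage*. A state with a key determines its type and its position on the route.

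Put $\kappa=w^*(\emptyset)/L$ and $\chi=L^{-1/2}$, and write $|\Gamma|$ for the total mass of a measure $\Gamma$.

**Lemma 4.** *If the cells are small enough, depending on $L$, there are non-zero measures $\Gamma_z$ on routes of type $z$, for $z$ in some set of types, such that:*

*(i) $\sum_z|\Gamma_z|\to1$, and the sum of their final marginals is at most the law of $Y$;*

*(ii) at each position with a key and level $j$, the marginal of $\Gamma_z$ has a $W$-density $f$ with*
$$f\le\frac{1+\chi}{\kappa e^{aj}},\qquad W(f>0)\le(1+o(1))\,|\Gamma_z|\,\kappa e^{aj},$$
*uniformly in the type and the position.*

**Proof:** Draw $z$ and $(\mathbf s_j)$ as in lemma 3. Discard the outcome if $Y\not\subset S_0$ or some $h(\mathbf s_j)>1$; this has probability $o(1)$. For each stage, independently draw a key of type $z$ from $\nu$, conditioned on the first $\mathbf s_j$ of the stage and all births of the stage being open. This defines a sub-probability measure on routes.

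*Marginals.* Fix a type, a stage starting at level $j_0$, and a level $j$ in it. An *open chain* is an open configuration of size $j_0$ followed by open births. For $n(\mathbf s)=j$, let $N(\omega,\mathbf s)$ count the open chains ending in $\mathbf s$. By (4.2),
$$\mathbb E_\nu[N(\omega,\mathbf s)\mid z]\le h(\mathbf s). \tag{4.4}$$
Next, continue from $\mathbf s$ to the end of the stage according to $q_z$, keeping $\omega$ fixed. Let $G(\omega,\mathbf s)$ be the expectation of the product of $1\{\text{open}\}/h(\cdot,\cdot)$ over the births of this continuation.

The conditioned key has density $\prod 1\{\text{open}\}/h$ with respect to $\nu(\cdot\mid z)$. Multiply this by the density of the segments. The factors $Q_z$ and $q_z$ up to level $j$ cancel, and the conditional intensities telescope. Consequently, the marginal of $(\omega,\mathbf s_j)$ is at most
$$e^{-aj}\frac{w^*(\mathbf s)}{w^*(\emptyset)}\,N(\omega,\mathbf s)\,G(\omega,\mathbf s)\,\nu(d\omega)\Lambda(d\mathbf s). \tag{4.5}$$
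By (4.1), for $\mathbf s\subset S_0$ this measure has $W$-density $NG/(\kappa e^{aj})$. By (4.4), the states of this type and position with $N\ge1$ have $W$-measure at most $\nu_z\kappa e^{aj}$.

*The factor $G$.* Fix $\mathbf s$ and let $\omega$ have law $\nu(\cdot\mid z)$. Then $G$ has mean one. It is independent of $N$, since the two use births at different levels.

Two continuations whose new segments have no cell in common use disjoint sets of key coordinates. If $h_0>0$ is a lower bound on the positive values of $h(\cdot,\cdot)$, it follows that
$$\operatorname{Var}G\le h_0^{-2\ell}\,\ell^2\,\sup q_z\,\max_{\text{cells}}\sigma(\text{cell}).$$
For fixed $L$ we may thus choose the cells so small that $\mathbb E[G;G>1+\chi]\le V^{-2}$ in all cases. Integrate (4.5) using (4.4), and sum over the types and the $O(V)$ positions. The routes on which $G>1+\chi$ somewhere have mass $O(1/V)$.

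*The factor $N$.* Take the cells so small that, in addition, the segments of $Y$ lie in distinct cells with high probability. Condition on $z$ and on such a sequence $(\mathbf s_j)$. Distinct subsets of $Y$, and distinct births between them, now use distinct key coordinates. Only the coordinates of the drawn sequence have been conditioned.

Suppose a second open chain ends in some $\mathbf s_j$. Its last birth off the drawn sequence ends in some $\mathbf s_{j'}$. Follow the chain backward from there. It either first meets the drawn sequence at $\mathbf s_{j'-k}$, with $2\le k\le\ell$, or reaches the start of the stage without meeting it. In both cases this piece uses only unconditioned coordinates.

By (4.2) and (4.3), the probability that such a piece exists in any stage is at most
$$\sum_{j'=1}^{n_z}\Big\{\sum_{k=2}^{\ell}k!\,(C_3/V)^k+h(\mathbf s_{j'})\Big\}=O(1/V)+\sum_{j'\ge1}h(\mathbf s_{j'}).$$
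This tends to 0 in probability.

*Conclusion.* Let $\Gamma_z$ be the restriction to routes of type $z$ on which $N=1$ and $G\le1+\chi$ throughout. Then $|\Gamma_z|\le\nu_z$ and $\sum_z|\Gamma_z|=1-\delta$, with $\delta\to0$. Drop the types with $|\Gamma_z|<(1-\sqrt\delta)\nu_z$, which lose mass at most $\sqrt\delta$. Both assertions now follow from (4.5) and the two sentences after it. $\square$

### 4.3 Convergence

The next lemma lets us construct a reversible kernel first and put it in Metropolis–Hastings form afterwards.

**Lemma 5.** *Fix $L$, $t$ and positive $p_b,p_d,p_c$ with sum one. Let $P$ be a $\pi$-reversible kernel that makes births, deaths and changes with probabilities at most $p_b,p_d,p_c$, and otherwise stays put. Suppose that inserted segments have $\sigma$-densities, and that $P$ moves only between configurations of size at most some $n_0$. Then there are admissible samplers $P'$ with $\|P'^t(\emptyset,\cdot)-P^t(\emptyset,\cdot)\|$ arbitrarily small.*

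**Proof:** Write $P(x,y)$ for the density of a move, with respect to $\sigma$ for an inserted segment and counting measure for a removed one. Detailed balance reads $w(x)P(x,y)=w(y)P(y,x)$. Replacing both sides by their minimum, we may assume it holds everywhere.

Choose $E\subset S$ with $\sigma(E)=\varepsilon$. Pad the three kinds of moves until their probabilities are $p_b,p_d,p_c$. The padding removes a uniformly chosen segment, inserts a segment uniform in $E$, or does both. At $\emptyset$ only births are proposed. Mix the result, with weight $1-\varepsilon$, with the uniform proposals having the same $p_b,p_d,p_c$, and call the proposal density $J$.

The corresponding Metropolis–Hastings sampler is admissible. Indeed, $J$ is strictly positive, birth densities are bounded below, and deaths are uniform above size $n_0$, so (3.1) holds. Its moves have density
$$P'(x,y)=\min\{J(x,y),\,J(y,x)w(y)/w(x)\}\ge(1-\varepsilon)P(x,y).$$

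Suppose $n(x)\le n_0$ and $x\cap E=\emptyset$. Births into $E$ have total probability at most $C_0\varepsilon$. For any other move from $x$, either the move or its reverse has no padding. The ratios $w(y)/w(x)$ are bounded, so $\|P'(x,\cdot)-P(x,\cdot)\|=O(\varepsilon)$, with a constant depending on $L$ and $n_0$.

The laws $P^u(\emptyset,\cdot)$ are absolutely continuous with respect to $\pi$. Hence the $P$-chain avoids $E$ up to time $t$ with probability tending to one as $\varepsilon\to0$. A step by step coupling finishes the proof. $\square$

**Theorem 2.** *Let $\alpha>\varrho_+\coth(\psi/(2\varrho_+))$ and $t=\lfloor\alpha V\rfloor$. There are admissible samplers $P_L$ with $\|P_L^t(\emptyset,\cdot)-\pi\|\to0$.*

Since the distance to $\pi$ is non-increasing in time, theorems 1 and 2 together give (1.2).

**Proof:** Choose $\bar\varrho$ and $a$ so that $\bar\varrho\coth(a/2)<\alpha$. Put
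$$p=\frac1{1+e^{-a}},\qquad\kappa'=\kappa\frac{1-2\chi}{1+\chi}.$$

*The kernel.* Give the $i$-th step of a route of type $z$ a conductance $c_{z,i}$, as follows.

- A birth from level $j$ has conductance $\kappa'pe^{aj}$. The insertion of the first key counts as a birth from level $-1$.
- A replacement or deletion of the key at level $j$ has conductance $\kappa'\chi e^{aj}$. We call these steps *slow*. There are $O(L)$ of them on a route.

Let $\Gamma_{z,i}$ be the marginal of $(x_{i-1},x_i)$ under $\Gamma_z$. Define $P$ off the diagonal by
$$W(dx)P(x,dy)=\sum_{z,i}c_{z,i}\big\{\Gamma_{z,i}(dx,dy)+\Gamma_{z,i}(dy,dx)\big\},$$
and let it stay put otherwise. The right side is symmetric, which gives reversibility.

A state $x$ with a key, at position $(z,i)$, moves forward with probability $c_{z,i+1}f(x)$ and backward with probability $c_{z,i}f(x)$. By lemma 4(ii), its birth, death and change probabilities are at most
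$$p_b=(1-2\chi)p,\qquad p_d=(1-2\chi)(1-p)+\chi,\qquad p_c=\chi.$$
The empty state is left with probability of order $1/L$. A final state can only be left by the birth of a key. By lemmas 3(i) and 4(i), this has probability at most
$$2\kappa'\chi e^{a\bar\varrho V}/Z(K), \tag{4.6}$$
which is exponentially small in $V$. Thus, for large $L$, $P$ is a Markov kernel that meets the hypotheses of lemma 5. It suffices to prove convergence for $P$.

*The process of positions.* Stop the chain when it reaches a final state, and for the moment ignore the steps at which it stays put. The odds of moving forward are $c_{z,i+1}:c_{z,i}$, whatever the state at that position. Each jump carries one marginal of $\Gamma_z$ to the adjacent one. By induction, given the positions visited so far, the current state has the corresponding marginal of $\Gamma_z/|\Gamma_z|$. This is an intertwining in the sense of [17].

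The positions therefore perform a random walk on a network with one path for each type. The paths are joined at $\emptyset$ and have conductances $|\Gamma_z|c_{z,i}$. Send a unit current from $\emptyset$ to their grounded far ends. The current $I_z$ along path $z$ is the probability of ending there, and the expected number of visits to a vertex is its voltage times its total conductance [13, chapter 2].

The sums $\sum_i1/c_{z,i}$ agree for all types up to a factor $1+o(1)$, because slow steps occur only at levels $j\ge\ell$ and $\chi^{-1}e^{-a\ell}\to0$. Hence $I_z=(1+o(1))|\Gamma_z|$ uniformly. By lemmas 3(i) and 4(i), the first final state reached has a law within $o(1)$ of $\pi$.

*The number of jumps.* The expected number of visits to $\emptyset$ is $O(1)$. For a position $(z,i)$ at level $j$ it equals
$$I_z(c_{z,i}+c_{z,i+1})\sum_{i'>i}\frac1{c_{z,i'}}\le CI_z\Big(1+\chi^{-1}\sum_{j'\ge j}e^{-a(j'-j)}\Big),$$
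where $j'$ runs over the levels of slow steps. Call a position *plain* if both adjacent steps of the route are births. Summing the last bound, the expected number of jumps is $O(V)$ from plain positions and $O(L/\chi)=o(V)$ from all others.

Successive jumps from plain positions change the level by independent increments $\pm1$ of mean $2p-1=\tanh(a/2)$. The other jumps change it by at most one, and it never exceeds $\bar\varrho V$. By the law of large numbers, with high probability there are at most $\bar\varrho V\coth(a/2)+o(V)$ jumps.

*Holding times.* The mean duration of a visit to $(z,i)$ is
$$\int_{f>0}\frac1{(c_{z,i}+c_{z,i+1})f}\,\frac{f\,dW}{|\Gamma_z|}=\frac{W(f>0)}{|\Gamma_z|(c_{z,i}+c_{z,i+1})}.$$
By lemma 4(ii), this is $1+o(1)$ at plain positions and $O(1)$ at the other positions with a key. At $\emptyset$ the mean duration is $O(L)$. So the expected number of steps at which the chain stays put is $o(V)$.

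With high probability, then, a final state is reached before time $t$. By (4.6), with high probability it is not left before time $t$. Its law is within $o(1)$ of $\pi$, and the theorem follows. $\square$

### 4.4 Discussion

The sampler of theorem 2 is not a practical algorithm. Its proposals involve conditional densities of $\pi$, and it stores much information in the coordinates of one segment. It also hardly moves once it has produced a sample, so it is unsuitable for ergodic averages. What it shows is that, when $\varrho_-=\varrho_+$, no lower bound valid for all admissible samplers can improve the constant of theorem 1.

The simulations of [12] found little effect of the initial state, for their proposals and window. For the best proposals in large windows, the initial state changes the order of the burn-in. Order $V$ steps suffice from the empty configuration, whereas a typical configuration needs at least order $V\log V$, by proposition 1.

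## 5. EXAMPLES

When $\varrho_-=\varrho_+$, the optimal number of steps per segment is $\coth(\psi/(2\varrho))$. If all $\gamma_i=1$, the model is a Poisson process and $\psi=\varrho$. The optimum is then
$$\coth\tfrac12=\frac{e+1}{e-1}=2.1639\ldots$$
steps per segment. The connection terms can make it arbitrarily large.

**Proposition 2.** *Fix $l_{\min}$ and $l_{\max}$, and let $\gamma_1=r_c^4$, $\gamma_2=r_c^2$, $\gamma_3=\gamma_4=1$. For small $r_c$ one can choose $\beta$, with $\varrho_-=\varrho_+$, so that $\coth(\psi/(2\varrho))\to\infty$ as $r_c\to0$.*

**Proof:** Each loose endpoint contributes a factor $r_c^2$ to $w$. Let $\bar\sigma=\sigma(S)/V$, and let $v$ be $\bar\sigma$ times the area of a disc of radius $r_c$. Both are proportional to $\beta$.

First take $v=1/20$. Since $w$ factorizes over connected components, $\log Z(K)$ is at most the $W$-measure of the non-empty connected configurations. A connected configuration of $n$ labeled segments contains one of $n^{n-2}$ spanning trees. Each link has four choices of endpoints, and each choice contributes at most $v$ to the integral.

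If there is a loose endpoint, then $w\le r_c^2$. Otherwise, the second endpoint of a leaf must lie in one of at most $2n$ discs of radius $r_c$. Given the first endpoint, the second has a bounded density, so this costs a factor $Cnr_c^2$. Therefore
$$\psi\le\bar\sigma r_c^2\sum_{n\ge1}\frac{n^{n-2}}{n!}(4v)^{n-1}(1+Cn)=O(1)\qquad(r_c\to0).$$

Next take $v=\log(8\log(1/r_c))$. Under the Poisson process with intensity $\sigma$, an endpoint away from the boundary is loose with probability at most $e^{-v}$. Jensen's inequality gives
$$\psi\ge\bar\sigma\big(1-4e^{-v}\log(1/r_c)\big)=\bar\sigma/2.$$

Between these two activities, $\log\psi$ increases by at least $2\log(1/r_c)-O(1)$, while $\log\beta$ increases by $\log\log\log(1/r_c)+O(1)$. The function $\log\psi$ is absolutely continuous in $\log\beta$, with derivative $\varrho/\psi$ almost everywhere. So there are intermediate points of differentiability at which $\varrho/\psi\to\infty$. $\square$

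## 6. CONCLUSION

For all but countably many activities, we found the leading term of the shortest burn-in from the empty state among the samplers of [12]. It depends on the model only through the pressure and the intensity. At the remaining activities, (1.2) still shows that the optimum is proportional to the area, but may leave a gap between the constants.

Two questions remain open. Our construction uses change moves, with vanishing probability, and we do not know whether births and deaths alone attain the same constant. Nor do we know how close to it one can come with proposals that are cheap to compute.
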